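# Test & Roll versus the Best Bandit: Sharp Profit Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A test & roll experiment tries several treatments on part of a customer population and gives one of them to everyone else. For two treatments with normal priors, Feit and Berman (2019) derived the profit-maximizing test size, bounded its regret by $3s\sqrt{N/\pi}$, and argued that little is lost relative to a multi-armed bandit. We determine how much can be lost, using the Bayes-optimal bandit as the benchmark and dropping the normal prior.

With two treatments and any exchangeable prior, the profit-maximizing test & roll earns at least $1/\sqrt3$ of the incremental profit of the optimal bandit. This constant is best possible. We also extend the sample size formula and the regret bound beyond normal priors, and lower the constant 3 to its sharp value 2.

Our main result concerns $K$ treatments whose means are drawn independently from an arbitrary prior with finite mean. The worst-case share is
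$$\frac{1+o(1)}{4\sqrt{2\pi e}\,\log K}\qquad(K\to\infty).$$
It is approached by priors with a Pareto tail of index three. For log-concave priors, including the normal, the share stays above a universal constant.

## 1 Introduction

A firm with a list of customers and several versions of a message can proceed in two ways. It can run a bandit algorithm, which reconsiders the assignment after every response. Or it can run a test & roll, which fixes the test groups in advance and makes one decision when the results arrive. The second is far easier to operate, so the firm would like to know what the convenience costs.

Feit and Berman (2019) study this question for $N$ customers and two treatments. Responses are normal with variance $s^2$, and the two mean responses have independent $\mathcal N(\mu,\sigma^2)$ priors. They show that the best size for each test group is
$$n^*=\sqrt{\frac N4\frac{s^2}{\sigma^2}+\Big(\frac34\frac{s^2}{\sigma^2}\Big)^2}-\frac34\frac{s^2}{\sigma^2},\tag{1}$$
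and that its regret relative to perfect information satisfies
$$\text{Regret}\le 3s\sqrt{N/\pi}.\tag{2}$$
Thompson sampling also has an $O(\sqrt N)$ guarantee, and their simulations find the two methods close. This leaves the cost of test & roll unsettled, for three reasons.

First, matching rates do not say what fraction of a bandit's benefit a test retains. When $N\sigma^2/s^2\le9$, the right side of (2) is at least the entire value of perfect information. When $N$ is large and the prior is fixed and regular, the best bandit has regret of order only $\log^2N$ (Lai 1987), so the ratio of regrets is unbounded.

Second, (2) rests on the normal prior, while effects in online experiments can have fat tails (Azevedo et al. 2020).

Third, (2) covers two treatments. Feit and Berman's simulations show the bandit's advantage widening as treatments are added, but not how far it can widen.

Section 2 defines the share of the optimal bandit's incremental profit that a test & roll earns. Section 3 generalizes and sharpens (1) and (2), and shows that the worst-case share with two treatments is $1/\sqrt3$. Section 4 gives the exact asymptotics of the worst-case share with many treatments. Section 5 revisits two of Feit and Berman's applications, and Section 6 concludes. The Appendix contains the formal statements and all proofs.

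## 2 The Test & Roll and Bandit Decision Problems

There are $N\ge2$ customers and $K\ge2$ treatments. Given the means $m_1,\dots,m_K$, a customer who receives treatment $i$ yields an independent $\mathcal N(m_i,s^2)$ profit, with $s$ known. The prior on the means is exchangeable, with $E|m_1|<\infty$ and $\mu=E[m_1]$. We exclude the trivial case in which all means are almost surely equal.

A *policy* assigns treatment $J_j$ to customer $j$ using the earlier responses and, possibly, randomization. Its *gain* is its expected profit in excess of random assignment:
$$\sum_{j=1}^N\big(E[m_{J_j}]-\mu\big).$$
Let $G_{\rm B}$ be the supremum of the gain over all policies.

A *test & roll* fixes integers $n_1,\dots,n_K\ge0$ and gives treatment $i$ to $n_i$ customers. It then gives one treatment, chosen from the test data, to all remaining customers. Let $G_{\rm TR}$ be the largest gain of such a policy. We call $G_{\rm TR}/G_{\rm B}$ the *share*, and define
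$$\rho_K=\inf\frac{G_{\rm TR}}{G_{\rm B}},$$
where the infimum is over all $N$, all $s$, and all priors under which the $K$ means are independent and identically distributed (i.i.d.).

The two-stage problem has a long history in clinical trials. Colton (1963) obtained a version of (1), as well as the maximin rule of testing a third of the population. Cheng, Su and Berry (2003) and Stallard et al. (2017) give large-$N$ approximations for other priors and response distributions. Kawato and Sakaguchi (2026) show that the admissible two-treatment test sizes are exactly those up to $N/3$, and extend this analysis to more treatments. These results concern the choice of test size rather than the comparison with the optimal bandit.

On the adaptive side, it is known that sequential sampling can save a logarithmic factor in locating a rare signal of known size (Posner and Rumsey 1966, Malloy and Nowak 2014). That suggests a $\log K$ gap for particular priors. We prove that no i.i.d. prior produces a gap of larger order, and we find the exact constant. We are not aware of an earlier determination of either worst-case share.

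## 3 Test & Roll with Two Treatments

### 3.1 Sample size and regret

Let $\Delta=m_1-m_2$ and
$$\gamma(t)=E\Big[|\Delta|\Big(\Phi\Big(\frac{|\Delta|\sqrt t}{2s}\Big)-\frac12\Big)\Big],\tag{3}$$
where $\Phi$ and $\phi$ denote the standard normal distribution function and density.

After $t$ responses, no policy gains more than $\gamma(t)$ on the next customer. A test with two equal groups that picks the winner gains exactly $\gamma(t)$ (Proposition A.1). The argument uses the symmetric two-point problem of Feldman (1962). Adusumilli (2022) proves a minimax counterpart.

Treat the total test size as a real number, as in (1). For every exchangeable prior, the profit-maximizing size is then the unique solution of
$$t+\gamma(t)/\gamma'(t)=N.\tag{4}$$
If $\Delta$ has a density bounded by $\bar f$, this design has
$$\text{Regret}\le2s\sqrt{N\bar f\,E|\Delta|}\tag{5}$$
(Proposition A.2). For normal priors, (4) reduces to (1), and (5) becomes $2s\sqrt{N/\pi}$. The constant 2 cannot be lowered.

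### 3.2 Share of the bandit's gain

For every exchangeable prior, every $N$ and every $s$, with integer sample sizes,
$$G_{\rm TR}\ge G_{\rm B}/\sqrt3\tag{6}$$
(Proposition A.3). For $N\ge4$ the firm does not need to know the prior to secure (6). It can give each treatment to about $N/6$ customers and pick the winner, even though the competing bandit is tuned to the true prior. Normal priors with small $\sigma$ and large $N$ show that (6) is tight, so $\rho_2=1/\sqrt3$.

## 4 Test & Roll with Many Treatments

### 4.1 Arbitrary priors

With many treatments, a bandit can drop weak candidates after a few responses. Our main result measures the most that this ability can be worth:
$$\boxed{\ \lim_{K\to\infty}\rho_K\log K=\frac1{4\sqrt{2\pi e}}\ }\tag{7}$$
Proposition C.3 proves the guarantee, uniformly over populations, noise levels and priors. Proposition D.2 supplies matching examples.

The guarantee has two ingredients. Take $\mu=0$ and $s=1$. If no test of $t$ customers gains more than $g$ per roll-stage customer, the prior cannot have much weight in its upper tail. Over the relevant range of $y$,
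$$E[m;\,m\ge y]\lesssim\frac{2g\log K}{t\,y^2}.$$
An optimal stopping inequality (Proposition B.1) then shows that, under a tail bound $\lambda/y^2$, each response improves a bandit's next choice by at most about $\sqrt{2\pi e}\,\lambda$. Summing over customers with $t=N/2$ gives the constant in (7).

### 4.2 The worst case

In the extremal examples most treatments have no effect, and a rare few have effects with a Pareto tail of index three. Azevedo et al. (2020) found the same index to be the dividing line between many small experiments and a few large ones, in a model where every successful idea can be adopted.

The bandit that exploits these priors tries one treatment at a time and never returns to an earlier one. Over most of the relevant range, it moves on when the current treatment's sample mean falls to one standard error above the baseline. This is the origin of $\sqrt{2\pi e}=1/\phi(1)$.

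### 4.3 Log-concave priors

The decay in (7) does not occur if the means are i.i.d. with a log-concave density. There is a universal $c>0$ such that
$$G_{\rm TR}\ge c\,G_{\rm B}\tag{8}$$
for all such priors and all $K$, $N$ and $s$ (Proposition E.1). This covers Feit and Berman's symmetric normal model with any number of treatments.

## 5 Applications

For two treatments with normal priors,
$$\gamma(t)=\frac\sigma{\sqrt\pi}\sqrt{\frac{t}{t+2s^2/\sigma^2}}.\tag{9}$$
With $r=N\sigma^2/(2s^2)$, Proposition A.1 gives a ceiling for every bandit algorithm:
$$G_{\rm B}\le\int_0^N\gamma(t)\,dt=\frac{N\sigma}{\sqrt\pi}\cdot\frac{\sqrt{r(1+r)}-\operatorname{arcsinh}\sqrt r}{r}.$$
The table evaluates it at the parameters estimated by Feit and Berman. The two gains are shown as percentages of the gain from perfect information.

| Application | $N$ | $\sigma$ | $s$ | Test & roll | Bandit ceiling | Share at least |
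|---|---|---|---|---|---|---|
| Website | 100,000 | 0.03 | 0.466 | 90.8% | 98.6% | 92% |
| Display advertising | 1,000,000 | 4.40 | 103.77 | 95.4% | 99.6% | 95% |

## 6 Discussion

The case for test & roll with two treatments does not depend on normal priors or on the choice of Thompson sampling as the rival. With many treatments it depends on the tail of the prior. A firm choosing among similar variants keeps a fixed share of the attainable gain. A firm searching for rare successes of unknown size can lose a factor of order $\log K$, but no more.

The limit (7) is asymptotic and should not be used as a numerical estimate for small $K$. We have not determined $\rho_K$ for any fixed $K\ge3$, or the best constant in (8). Non-exchangeable priors, and dependent priors with more than two treatments, are not covered.

# Appendix

Throughout, $\alpha=\sqrt{2\pi e}=1/\phi(1)$ and $Z$ is standard normal. The letters $c$ and $C$ denote positive universal constants, and $C_\varepsilon$ a constant depending only on $\varepsilon$. Their values may change from line to line.

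## A Two-Treatment Derivations

In this section $K=2$ and the prior is exchangeable.

**Proposition A.1 (Gain from $j$ responses).** *Every policy has $E[m_{J_{j+1}}]-\mu\le\gamma(j)$. For even $j$, picking the winner of two groups of size $j/2$ attains equality.*

*Proof.* Condition on the unordered pair of means $\{a,b\}$, with $d=a-b>0$. The two orders are equally likely. Let $Y_i$ be the response of customer $i$, and let $\xi_i=1$ if $J_i=1$ and $\xi_i=-1$ otherwise.

The log-likelihood ratio of the two orders after $j$ customers is
$$\frac d{s^2}\sum_{i\le j}\xi_i\Big(Y_i-\frac{a+b}2\Big).$$
Each $\xi_i$ is chosen before $Y_i$ is seen. So under any policy the summands are i.i.d. $\mathcal N(\pm d/2,s^2)$, with the sign determined by the order. The probability of choosing the better treatment is therefore at most $\Phi(d\sqrt j/(2s))$.

Picking the winner of two equal groups achieves this probability without knowledge of $a$ or $b$. Averaging over the pair and using $\mu=E[(m_1+m_2)/2]$ proves both claims. ∎

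We will use that $\gamma(t)=\Gamma(\sqrt t)$, where $\Gamma$ is increasing and concave with $\Gamma(0)=0$. This is immediate from (3).

**Proposition A.2 (Sample size and regret).** *The unique maximizer of $(N-t)\gamma(t)$ over real $t\in[0,N]$ is the solution of (4). If $\Delta$ has a density bounded by $\bar f$, its regret satisfies (5). For i.i.d. normal priors the maximizer is $2n^*$, and the supremum of $\mathrm{Regret}/(s\sqrt N)$ is $2/\sqrt\pi$.*

*Proof.* Since $\gamma'>0$ and $\gamma''\le0$, the objective is strictly concave. It vanishes at both endpoints, and (4) is its first-order condition.

Using $\int_0^\infty z\Phi(-z)\,dz=1/4$, the regret at test size $t$ is
$$\frac t2E|\Delta|+(N-t)E\Big[|\Delta|\,\Phi\Big(-\frac{|\Delta|\sqrt t}{2s}\Big)\Big]\le\frac t2E|\Delta|+\frac{2N\bar fs^2}t.$$
Choosing $t=2s\sqrt{N\bar f/E|\Delta|}$ gives (5). If this choice exceeds $N$, the right side of (5) exceeds $NE|\Delta|/2$, the regret of not testing, so (5) still holds.

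For normal priors $\bar fE|\Delta|=1/\pi$. By (9), with $x=t\sigma^2/(2s^2)$, equation (4) reads $4x^2+6x=N\sigma^2/s^2$, which gives (1). The regret is
$$\frac{N\sigma}{\sqrt\pi}\Big(1-\frac{2\sqrt{x(1+x)}}{2x+3}\Big)\ge\frac{N\sigma}{\sqrt\pi}\cdot\frac2{2x+3}=2s\sqrt{\frac N\pi}\sqrt{\frac{2x}{2x+3}}.$$
Finally, $x\to\infty$ as $N\to\infty$. ∎

**Proposition A.3 (Share with two treatments).** *Inequality (6) holds for all $N\ge2$. For $N\ge4$ it is achieved by picking the winner of two groups of size $n$, where $n$ is a nearest integer to $N/6$. No larger constant is valid, even for i.i.d. normal priors.*

*Proof.* Let $N\ge4$, $t=2n$ and $S=\sum_{j=1}^{N-1}\sqrt j$. By Proposition A.1 and concavity of $\Gamma$,
$$G_{\rm B}\le(N-1)\,\Gamma\Big(\frac S{N-1}\Big)\le\gamma(t)\max\Big\{N-1,\frac S{\sqrt t}\Big\}.$$
The test & roll gains $(N-t)\gamma(t)$, so it suffices to show that both terms in the maximum are at most $\sqrt3(N-t)$.

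Put $\eta=t-N/3\in[-1,1]$. The ratio $(N-t)/(N-1)$ equals $2/3$ for $N=4$ and is at least $7/12>1/\sqrt3$ for $N\ge5$. This handles the first term.

For the second, the trapezoid rule gives $S\le\frac23N^{3/2}(1-\frac3{4N})$. With $u=\sqrt{3t/N}\ge\sqrt{2/3}$,
$$\sqrt3(N-t)\sqrt t=\tfrac23N^{3/2}\Big(1-\frac{9\eta^2}{N^2}\cdot\frac{u+2}{2(u+1)^2}\Big)\ge\tfrac23N^{3/2}\Big(1-\frac{4\eta^2}{N^2}\Big).$$
So we need $N\ge16\eta^2/3$. This holds for $N\ge6$, and also for $N=4,5$, where $|\eta|\le2/3$.

For smaller $N$, let $g_1$ be the best gain per customer after one response. If $N=2$, then $G_{\rm B}=g_1=G_{\rm TR}$. If $N=3$, then $G_{\rm B}\le g_1+\gamma(2)$ and $G_{\rm TR}\ge\max\{2g_1,\gamma(2)\}$, so the share is at least $2/3$.

For sharpness take $s=1$ and $\mathcal N(0,\sigma^2)$ priors. After a test of total size $t$, the difference of the posterior means is centered normal with variance at most $\sigma^4t$. Hence
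$$G_{\rm TR}\le\frac{\sigma^2}{\sqrt{2\pi}}\max_t\,(N-t)\sqrt t=\frac{\sigma^2}{\sqrt{2\pi}}\cdot\frac{2N^{3/2}}{3\sqrt3}.$$

Consider the policy that gives customer $j+1$ treatment 1 exactly when $R_j=\sum_{i\le j}\xi_iY_i>0$. The function $H(m_1,m_2)=E[\operatorname{sign}R_j\mid m_1,m_2]$ is bounded. Differentiating the likelihood shows that it is differentiable at the origin, where $R_j\sim\mathcal N(0,j)$, with
$$\partial_1H-\partial_2H=E|R_j|=\sqrt{2j/\pi}.$$
By dominated convergence, as $\sigma\to0$ the gain on customer $j+1$ is $E[\Delta H]/2=\sigma^2\sqrt{j/(2\pi)}+o(\sigma^2)$. The limiting share is thus at most $2N^{3/2}/(3\sqrt3\,S)$, which tends to $1/\sqrt3$ as $N\to\infty$. ∎

## B A Sharp Bound on Sequential Screening

Under $P_\theta$, let $X_n$ be the sum of $n$ independent $\mathcal N(\theta,1)$ observations.

**Proposition B.1 (Screening inequality).** *There is a universal $C_0$ with the following property. Let $\theta_0>0$, and let $\omega$ be a measure on $[\theta_0,\infty)$ with $\omega([\theta,\infty))\le\theta^{-2}$ for all $\theta\ge\theta_0$. For every bounded stopping time $\tau$ and every event $A$ determined by the first $\tau$ observations,*
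$$\int P_\theta(A)\,\omega(d\theta)\le\alpha E_0[\tau]+\frac{C_0}{\theta_0^2}P_0(A).$$

*Proof.* Put $\beta=C_0/\theta_0^2$ and $\Lambda_n(x)=\int e^{\theta x-\theta^2n/2}\,\omega(d\theta)$. By change of measure, the claim is
$$E_0\big[(\Lambda_\tau(X_\tau)-\beta)1_A-\alpha\tau\big]\le0.\tag{10}$$

*Step 1: reduction to one measure.* Suppose $\tau\le j$. The left side of (10) is maximized by backward induction:
$$U_j=(\Lambda_j-\beta)^+,\qquad U_n(x)=\max\{0,\ \Lambda_n(x)-\beta,\ E\,U_{n+1}(x+Z)-\alpha\}.$$
At $n=0$ only $x=0$ is needed. Each $\Lambda_n$ is nondecreasing, and $E\Lambda_{n+1}(x+Z)=\Lambda_n(x)$. By induction, $U_n$ is nondecreasing and $U_n-\Lambda_n$ is nonincreasing.

An optimal rule stops and accepts, meaning that $A$ occurs, on the upper set $\{U_n=\Lambda_n-\beta\}$. Otherwise it stops and rejects on the lower set $\{U_n=0\}$. Raising the whole path $(X_n)$ preserves acceptance, so $P_\theta(A)$ is nondecreasing in $\theta$ for this rule.

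By the tail condition, replacing $\omega$ with $2\theta^{-3}d\theta$ on $[\theta_0,\infty)$ cannot decrease the integral of a nonnegative nondecreasing function. It therefore suffices to prove (10) for this measure.

*Step 2: a supermartingale.* Let $f(z)=0$ for $z\le1$, and
$$f(z)=\alpha(z-1)^2+\int_1^z\frac{(z-u)^2}{\phi(u)}\,du\qquad(z>1).$$
Then $f\ge0$, $f'\ge0$, and $f'$ is locally Lipschitz. On $z>1$ we have $f'''=2/\phi$, and
$$f-\tfrac12zf'+\tfrac12f''=\alpha.\tag{11}$$
To verify (11), note that its left side has second derivative $(f''''-zf''')/2=0$. At $z=1+$ it has value $\alpha$ and derivative $(f'''-f''+f')/2=0$.

Define $V(x,u)=uf(x/\sqrt u)$ for $u>0$, and $V(0,0)=0$. By Itô's formula and (11), along a standard Brownian motion $V$ has drift $\alpha1\{x>\sqrt u\}\le\alpha$. Since $V\ge0$, localization and Fatou's lemma give
$$E\,V(x+Z,n+1)\le V(x,n)+\alpha\qquad(n\ge1).$$
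This also holds at $(x,n)=(0,0)$. Indeed, (11) says $f\phi=\alpha\phi-\frac12(f'\phi)'$ on $z>1$, and integrating gives $Ef(Z)\le\alpha$. Optional stopping now yields
$$E_0V(X_\tau,\tau)\le\alpha E_0[\tau].\tag{12}$$

*Step 3: domination.* We show that $\Lambda_n(x)\le V(x,n)+\beta$. Together with (12) and $V\ge0$, this proves (10). By the scaling $(x,n)\mapsto(\theta_0x,\theta_0^2n)$, we may take $\theta_0=1$ and allow real $n$.

If $x\le\max\{\sqrt n,n/2\}$, then $\theta x-\theta^2n/2\le1/2$ for all $\theta\ge1$, so $\Lambda_n(x)\le\sqrt e$.

Otherwise $x>\sqrt n$ and $n<2x$. Define
$$F(z)=4\int_0^\infty\big(\sinh(uz)e^{-u^2/2}-uz\big)u^{-3}\,du.$$
Then $F''(0)=0$ and $F'''=2/\phi$. So $f-F$ is a quadratic polynomial on $z\ge1$, with leading coefficient
$$c_1=\alpha-\int_0^1\frac{du}{\phi(u)}>0.$$
Hence $V(x,n)\ge nF(x/\sqrt n)+c_1x^2-Cx\sqrt n$. A change of variables gives
$$nF(x/\sqrt n)=4\int_0^\infty\big(\sinh(\theta x)e^{-\theta^2n/2}-\theta x\big)\theta^{-3}\,d\theta.$$
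The part with $\theta\ge1$ is at least $\Lambda_n(x)-1-4x$. Because $\sinh(\theta x)\ge\theta x$, the part with $\theta<1$ is at least
$$-4x\int_0^\infty(1-e^{-\theta^2n/2})\theta^{-2}\,d\theta=-2\sqrt{2\pi}\,x\sqrt n.$$
Using $n<2x$, we obtain
$$\Lambda_n(x)-V(x,n)\le1+4x+Cx^{3/2}-c_1x^2,$$
which is bounded above by a universal constant. ∎

## C The Guarantee for Arbitrary Priors

In this section the means are i.i.d. with law $\Pi$, and $m$ denotes one draw. Normalize so that $\mu=0$ and $s=1$. Let $t=\lfloor N/2\rfloor$, and let $g$ be the largest expected mean of the deployed treatment over all tests with at most $t$ customers. Then
$$G_{\rm TR}\ge(N-t)g.$$
Write $W(y)=E[m;\,m\ge y]$, and fix $0<\varepsilon\le1/10$.

**Proposition C.1 (Tests bound the tail of the prior).**

1. *$E\big[|m|\min\{1,\sqrt t|m|\}\big]\le3g$.*
2. *Let $k_1=\min\{K-1,\lfloor\varepsilon t\rfloor\}$ and $y_k=(1+3\varepsilon)\sqrt{2k\log k/t}$. There is an integer $k_0\ge1/\varepsilon$, depending only on $\varepsilon$, such that*
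$$W(y)\le(1+4\varepsilon)g/k$$
*whenever $k_0\le k\le k_1$ and $y\ge\max\{y_k,2g/\varepsilon^2\}$.*

*Proof.* Test $k\le K-1$ treatments on $n$ customers each, with $kn\le t$. Deploy the first whose sample mean exceeds a threshold $\zeta$. If there is none, deploy an untested treatment. Put
$$r(x)=\Phi(\sqrt n(x-\zeta)),\qquad p=E\,r(m),\qquad a=E[m\,r(m)]=E[m(r(m)-r(0))].$$
The last integrand is nonnegative. Since $(1-p)^k\le1/(1+kp)$,
$$g\ge a\sum_{i=0}^{k-1}(1-p)^i\ge\frac{ka}{1+kp}.\tag{13}$$

For part 1, take $k=1$, $n=t$ and $\zeta=0$ in the first inequality of (13), and use $\Phi(z)-\frac12\ge\frac13\min\{1,z\}$ for $z\ge0$.

For part 2, take $n=\lfloor t/k\rfloor\ge(1-\varepsilon)t/k$, $u=y/(1+2\varepsilon)$ and $\zeta=(1+\varepsilon)u$. Then $g\le\varepsilon^2u$, and $z=u\sqrt n$ is at least $\sqrt{2\log k}$. For $k_0$ large enough,
$$r(\varepsilon u)=\Phi(-z)\le\varepsilon/k,\qquad r(y)-r(0)\ge\Phi(\varepsilon z)-\Phi(-z)\ge1-\varepsilon.$$
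The second inequality gives $a\ge(1-\varepsilon)W(y)$. The first gives
$$p\le r(\varepsilon u)+E[r(m)-r(0);\,m>\varepsilon u]\le\frac\varepsilon k+\frac a{\varepsilon u}.$$
Substituting into (13) yields $ka\le(1+\varepsilon)g+\varepsilon ka$. Hence $kW(y)\le(1+\varepsilon)(1-\varepsilon)^{-2}g\le(1+4\varepsilon)g$. ∎

The next step examines a policy one treatment at a time, keeping only average constraints. This relaxation is familiar from budgeted learning (Guha and Munagala 2007).

**Proposition C.2 (Constraints on a policy).** *Fix a policy and $1\le j\le N-1$, and let $v_j=E[m_{J_{j+1}}]$. There are a function $Q$ and a point $b$ such that:*

1. *$0\le Q\le3\min\{K,t\}$, $\int Q\,d\Pi=1$ and $v_j=\int xQ(x)\,\Pi(dx)$.*
2. *$|b|\le2E|m|/\varepsilon$ and $Q(b)\le2/\varepsilon$.*
3. *$|\sqrt{Q(x)}-\sqrt{Q(b)}|\le2\sqrt t\,|x-b|$ for all $x$.*
4. *For $\omega$ and $\theta_0$ as in Proposition B.1,*
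$$\int Q(b+\theta)\,\omega(d\theta)\le(1+2\varepsilon)\alpha j+\frac{2C_0}{\varepsilon\theta_0^2}.$$

*Proof.* Let $P^{i,x}$ be the law of the experiment when $m_i=x$ and the other means are drawn from $\Pi$. Let $T_i$ count the uses of treatment $i$ among the first $j$ customers. Define
$$Q(x)=\sum_iP^{i,x}(J_{j+1}=i),\qquad T(x)=\sum_iE^{i,x}[T_i].$$
Independence of the means gives the two identities in part 1, and $\int T\,d\Pi=j$.

Clearly $Q\le K$. The probability that treatment $i$ is used at least once among the first $j+1$ customers does not depend on $m_i$. These probabilities sum to at most $j+1\le3t$, so $Q\le3t$.

The function $T(x)/j+\varepsilon Q(x)+\varepsilon|x|/E|m|$ has $\Pi$-average $1+2\varepsilon$. Choose $b$ where it is at most this average. This gives part 2, and $T(b)\le(1+2\varepsilon)j\le3t$.

Now condition on the policy's randomization and on the response sequences of all treatments other than $i$. Then $T_i$ is a bounded stopping time for the responses of treatment $i$, and $\{J_{j+1}=i\}$ is determined by the first $T_i$ of them. Apply Proposition B.1 to these responses minus $b$, remove the conditioning, and sum over $i$. This proves part 4.

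The Kullback–Leibler divergence of the law of the data under $P^{i,b}$ from that under $P^{i,x}$ is at most $(x-b)^2E^{i,b}[T_i]/2$, by the chain rule (see Kaufmann, Cappé and Garivier 2016, Lemma 1). Divergence dominates squared Hellinger distance, so
$$\Big(\sqrt{P^{i,x}(J_{j+1}=i)}-\sqrt{P^{i,b}(J_{j+1}=i)}\Big)^2\le\tfrac12(x-b)^2E^{i,b}[T_i].$$
Summing over $i$ and using the triangle inequality in $\mathbb R^K$ proves part 3. ∎

**Proposition C.3 (Guaranteed share).** *For every i.i.d. prior with finite mean, and all $K$, $N$ and $s$,*
$$G_{\rm B}\le\big[(4\alpha+C\varepsilon)\log K+C_\varepsilon\big]\,G_{\rm TR}.$$
*Consequently $\liminf_K\rho_K\log K\ge1/(4\alpha)$.*

*Proof.* Let $\ell=\max\{g,t^{-1/2}\}$. Proposition C.1(1) gives $E|m|\le t^{-1/2}+3g\le4\ell$. Put $y_*=D\ell$, where $D\ge8/\varepsilon^2$ depends only on $\varepsilon$ and is large enough that $y_*\ge y_{k_0}$.

Fix a policy and $j$, and take $Q$ and $b$ from Proposition C.2. Then $|b|\le\varepsilon y_*$. Because $E[m]=0$,
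$$v_j\le\int_{x<y_*}x\big(Q(x)-Q(b)\big)\,\Pi(dx)+\int_{x\ge y_*}xQ(x)\,\Pi(dx)=:I_1+I_2.$$

*Step 1: $I_1\le C_\varepsilon g$.* If $g\ge t^{-1/2}$, then $I_1\le y_*+Q(b)E|m|\le C_\varepsilon g$.

Suppose instead that $g<t^{-1/2}$, so that $y_*=D/\sqrt t$. For $|x|\le y_*$, Proposition C.2(2–3) gives $|Q(x)-Q(b)|\le C_\varepsilon\sqrt t|x-b|$. For $x<-y_*$ the integrand is at most $|x|Q(b)$. Thus
$$I_1\le C_\varepsilon\Big(\sqrt t\,E[m^2;|m|\le y_*]+\sqrt t\,(E|m|)^2+E[|m|;|m|>y_*]\Big).$$
Let $H\le3g$ be the expectation in Proposition C.1(1). The first term is at most $DH$ and the third is at most $H$. By Cauchy–Schwarz, $E|m|\le H+(H/\sqrt t)^{1/2}$. Since $\sqrt tH\le3$, the second term is at most $8H$.

*Step 2: a tail bound.* We claim that, for all $y\ge y_*$,
$$W(y)\le\max\Big\{\frac\lambda{y^2},B\Big\},\qquad\lambda=(1+C\varepsilon)\frac{2g\log K}t,\qquad B=\frac{C_\varepsilon g}{\min\{K,t\}}.\tag{14}$$
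If $k_1<k_0$, then $\min\{K,t\}\le C_\varepsilon$, and $W(y)\le3g$ by Proposition C.1(1).

Otherwise let $k$ be the largest integer in $[k_0,k_1]$ with $y_k\le y$. Proposition C.1(2) gives $W(y)\le(1+4\varepsilon)g/k$.

- If $k=k_1$, this is at most $B$, because $k_1\ge\varepsilon\min\{K,t\}/2$.
- If $k<k_1$, then $y^2<y_{k+1}^2\le(1+C\varepsilon)2k\log K/t$, so it is at most $\lambda/y^2$.

*Step 3: bounding $I_2$.* Split the measure $x\,\Pi(dx)$ on $[y_*,\infty)$ into two measures, with upper tails $\min\{W,B\}$ and $(W-B)^+$. The first has mass at most $B$. By Proposition C.2(1), it contributes at most $C_\varepsilon g$ to $I_2$.

By (14), the second has tail at most $\lambda/x^2$. Write $\theta=x-b$ and $\theta_0=y_*-b\ge y_*/2$. Since $\theta\le(1+\varepsilon)x$, its tail in the variable $\theta$ is at most $(1+\varepsilon)^2\lambda/\theta^2$. Proposition C.2(4) and $y_*^2\ge D^2/t$ then give
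$$I_2\le(1+\varepsilon)^2\lambda\Big[(1+2\varepsilon)\alpha j+\frac{8C_0t}{\varepsilon D^2}\Big]+C_\varepsilon g.$$

*Step 4: summing over customers.* Since $j\le2t$ and $D\ge8/\varepsilon^2$, Steps 1 and 3 yield
$$v_j\le\Big(\frac{2\alpha j}t+C\varepsilon\Big)g\log K+C_\varepsilon g.$$
The first customer contributes no gain. Sum over $1\le j\le N-1$, using $N(N-1)\le4t(N-t)$ and $N\le2(N-t)$. The total is at most $[(4\alpha+C\varepsilon)\log K+C_\varepsilon](N-t)g$, as required. ∎

## D Priors that Attain the Bound

We need a stopping boundary that behaves like $\sqrt u$, the critical square-root boundary (Breiman 1967), and has explicit crossing probabilities. The method of images (Daniels 1969, Lerche 1986) provides one:
$$\psi(u)=u\operatorname{arccosh}\big(e^{1/(2u)}\big)-1.$$
It is smooth on $u>0$, with $\psi\ge-\frac12$, $\psi(0+)=-\frac12$, and $\psi(u)\sim\sqrt u$ as $u\to\infty$.

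**Proposition D.1 (A nearly optimal screen).** *Under $P_\theta$, let $X$ be a Brownian motion with drift $\theta$ started at 0. Let $\tau=\inf\{u>0:X_u\le\psi(u)\}$. Then $P_\theta(\tau=\infty)=(1-e^{-\theta})^2$ for $\theta>0$, and*
$$E_{-\delta}[\tau]\le\big(2/\alpha+o(1)\big)\log(1/\delta)\qquad(\delta\downarrow0).$$

*Proof.* Let $\phi_u$ be the $\mathcal N(0,u)$ density, and define
$$L(x,u)=\frac{\phi_u(x)-2\phi_u(x+1)+\phi_u(x+2)}{\phi_u(x)}=1-2e^{-(2x+1)/(2u)}+e^{-(2x+2)/u}.$$
The numerator equals $2\phi_u(x+1)\big[e^{-1/(2u)}\cosh((x+1)/u)-1\big]$. So $L$ vanishes at $x=\psi(u)$ and is positive above it. There it is also at most 1, because $\phi_u(x+2)\le\phi_u(x+1)$.

Under $P_0$, the process $B_v=vX_{1/v}$ is a Brownian motion. Therefore
$$L(X_{1/v},1/v)=1-2e^{-B_v-v/2}+e^{-2B_v-2v}$$
is a martingale in $v$ that tends to 1 almost surely. Start it at $v=1/u$ and stop it at the boundary. The stopped martingale lies in $[0,1]$, so
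$$P(\tau>u\mid X_u=x)=L(x,u)\qquad(x>\psi(u)).$$
This identity holds for every drift, since the law of the path given its endpoint does not depend on the drift. For $\theta>0$ we have $X_u/u\to\theta$, and bounded convergence proves the first claim.

With zero drift, integrating the identity gives a second difference:
$$P_0(\tau>u)=\Phi\Big(-\frac{\psi(u)}{\sqrt u}\Big)-2\Phi\Big(-\frac{\psi(u)+1}{\sqrt u}\Big)+\Phi\Big(-\frac{\psi(u)+2}{\sqrt u}\Big)\sim\frac{\phi(1)}u.$$
On $\{\tau>u\}$ we have $X_u\ge-\frac12$. A change of measure thus gives $P_{-\delta}(\tau>u)\le e^{\delta/2-\delta^2u/2}P_0(\tau>u)$. Integrating over $u$ proves the second claim. ∎

**Proposition D.2 (Worst-case share).** *$\limsup_K\rho_K\log K\le1/(4\alpha)$. With Proposition C.3, this proves (7).*

*Proof.* Fix $0<\varepsilon\le1/10$.

*Step 1: the stopping rule.* Let $s^2=1/h$. For one treatment with responses $Y_1,Y_2,\dots$, define
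$$\nu=\inf\Big\{n\ge1:\ h\sum_{i\le n}(Y_i-\delta)\le\psi(nh)\Big\}.$$
If the treatment has mean $x$, these sums are a Brownian motion with drift $x-\delta$ observed at the times $nh$. Hence $h\nu\ge\tau$, and $P(\nu=\infty)\ge(1-e^{-(x-\delta)})^2$ for $x>\delta$.

Let $\bar\nu$ be the mean of $\nu$ when $x=0$. Brownian motion passes strictly below a smooth boundary immediately after hitting it, so $h\nu\to\tau$ almost surely as $h\to0$. Also, $h\nu$ is at most $h$ plus the last time the motion exceeds $-\frac12$, and this time is integrable under negative drift. Thus $h\bar\nu\to E_{-\delta}[\tau]$.

As $\delta\downarrow0$,
$$I:=\int_\delta^\infty\big(1-e^{-(x-\delta)}\big)^2\,2x^{-3}\,dx=(2+o(1))\log(1/\delta).$$
By Proposition D.1, we can therefore fix $\delta$, and then $h$, so that
$$I\ge(\alpha-\varepsilon)h\bar\nu.\tag{15}$$

*Step 2: the instance.* Let $K\to\infty$ with $N=\lfloor\bar\nu K\rfloor$. Each mean is 0 with probability $1-K^{-2}$, and otherwise has the Pareto density $3\delta^3x^{-4}$ on $[\delta,\infty)$. With $w=\frac32\delta^3K^{-2}$, we have
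$$x\,\Pi(dx)=2wx^{-3}dx\ \text{ on }[\delta,\infty),\qquad\mu=w/\delta^2,\qquad E[m;\,m\ge y]\le w/y^2\ \text{ for all }y>0.$$

*Step 3: the bandit.* Use the treatments in order, moving on when the rule $\nu$ stops. If the last treatment is reached, keep it. Let $\nu_i$ be the stopping time of treatment $i$.

If $\nu_i=\infty$, then treatment $i$ receives $(N-\nu_1-\dots-\nu_{i-1})^+$ customers. All means are nonnegative, so we may count only these customers, and only when $m_1=\dots=m_{i-1}=0$. By independence, Jensen's inequality and (15),
$$G_{\rm B}\ge(1-K^{-2})^K\,wI\sum_{i=1}^K\big(N-(i-1)\bar\nu\big)^+-N\mu\ge(\alpha-\varepsilon-o(1))\frac{whN^2}2.$$

*Step 4: every test & roll.* Take any group sizes $n_i$ with sum $t$, and let $J$ be the deployed treatment. Define $P^{i,x}$ as in Proposition C.2. Under $P^{i,x}$, the log-likelihood ratio against $P^{i,0}$ is $\mathcal N(\eta,2\eta)$, where $\eta=x^2hn_i/2$. Splitting at the level $(1-\varepsilon)\log K$ gives
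$$P^{i,x}(J=i)\le K^{1-\varepsilon}P^{i,0}(J=i)+P\big(\mathcal N(\eta,2\eta)>(1-\varepsilon)\log K\big).$$

If $\eta\le(1-2\varepsilon)\log K$, the last probability is at most $K^{-\varepsilon^2/4}$. The remaining values of $x$ have mass at most $whn_i/(2(1-2\varepsilon)\log K)$ under $x\,\Pi(dx)$. Moreover, $\sum_iP^{i,0}(J=i)\le(1-K^{-2})^{-1}\le2$. Integrating against $x\,\Pi(dx)$ and summing over $i$,
$$E[m_J]\le\frac{wht}{2(1-2\varepsilon)\log K}+\frac w{\delta^2}\big(2K^{1-\varepsilon}+K^{1-\varepsilon^2/4}\big).$$
The second term is $o(wN/\log K)$, uniformly over designs. The gain is at most $(N-t)E[m_J]$, and $t(N-t)\le N^2/4$, so
$$G_{\rm TR}\le(1+o(1))\frac{whN^2}{8(1-2\varepsilon)\log K}.$$
Dividing by the bound in Step 3 gives $\limsup_K\rho_K\log K\le1/\big(4(\alpha-\varepsilon)(1-2\varepsilon)\big)$. Now let $\varepsilon\to0$. ∎

## E Log-Concave Priors

**Proposition E.1 (Constant share).** *There is a universal $c>0$ such that $G_{\rm TR}\ge c\,G_{\rm B}$ for all $K$, $N$ and $s$ whenever the means are i.i.d. with a log-concave density.*

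*Proof.* Use the normalization and notation of Appendix C with $\varepsilon=1/10$, and let $\sigma^2=E[m^2]$. It suffices to show that $v_j\le Cg$ for every policy and every $j$.

A centered log-concave variable has a log-concave survival function. It also satisfies $P(m\ge0)\ge1/e$ and $P(|m|>\sigma y)\le e^{1-y}$ (Lovász and Vempala 2007, Section 5). Hence $E[m^6]\le C\sigma^6$, and the Paley–Zygmund inequality gives $P(|m|\ge\sigma/2)\ge c$. By Proposition C.1(1),
$$g\ge c\,\sigma\min\{1,\sigma\sqrt t\}.$$

Proposition C.2(2–3) gives $|b|\le20\sigma$, $Q(b)\le20$, and
$$|Q(x)-Q(b)|\le C\big(\sqrt t|x-b|+t(x-b)^2\big).\tag{16}$$
If $t\sigma^2<1$, it follows that $v_j=\int x(Q(x)-Q(b))\,\Pi(dx)\le C\sigma^2\sqrt t\le Cg$.

Now suppose $t\sigma^2\ge1$, so that $\sigma\le Cg$. Let $\kappa=\min\{K,t,t\sigma^2\}$. By (16) and Proposition C.2(1), $Q(x)\le C\kappa(1+x^2/\sigma^2)$. For every $y\ge0$, Cauchy–Schwarz then gives
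$$v_j\le y+C\kappa\sigma\sqrt{P(m\ge y)}.\tag{17}$$

If $\kappa$ is below a suitable universal constant, take $y=0$ in (17). Otherwise $k=\lceil\sqrt\kappa\rceil$ lies in $[k_0,k_1]$ and satisfies $y_k^2\le\kappa/t\le\sigma^2$. With $y'=\max\{\sigma,200g\}$, Proposition C.1(2) gives
$$P(m\ge y')\le W(y')/y'\le\kappa^{-1/2}.$$
By log-concavity of the survival function,
$$P(m\ge4y')\le\frac{P(m\ge y')^4}{P(m\ge0)^3}\le e^3\kappa^{-2}.$$
Taking $y=4y'$ in (17) yields $v_j\le4y'+C\sigma\le Cg$. ∎
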